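# How Many Calibration Points? The Regret of Reporting Finitely Many (ε, δ)-Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private (DP) mechanism is usually documented by a few $(\varepsilon,\delta)$-pairs, and whoever later composes it may have nothing else to go on. Kaissis et al. (2024) showed that one pair does not determine a privacy guarantee, and introduced the $\Delta$-divergence to measure what it misses. We determine how much $k$ pairs miss after $N$ compositions. With $h=(\log N)/2k$, the worst-case regret of the best $k$ pairs is, up to $o(1)$, half the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(0,\sinh(h)/h)$. If the values of $\varepsilon$ are fixed in advance, the second variance becomes $\cosh^2(h/2)$. We also give matching bounds for all finite $k$ and $N$, and show that a fixed number $k$ of pairs can certify only $\Theta(N^{2k/(2k+1)})$ out of $N$ safe steps. Finally, one extra number removes the dependence on $N$: $k$ fixed calibration points and the Rényi divergence of order $1/2$ determine compositions of every length to within $\Theta(1/k)$.

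## 1 Introduction

Private machine learning (ML) workflows are assembled from components that are run many times. The guarantee of a component is a whole curve, its privacy profile $\delta(\varepsilon)$, but what is published is typically one point on this curve. Kaissis et al. (2024) demonstrated that mechanisms sharing such a *calibration point* can differ considerably in their vulnerability. They quantified the difference by the $\Delta$-divergence and studied how it behaves under composition.

The obvious remedy is to publish more points. For a single run this works well, because the profile is convex in $e^\varepsilon$ and can be interpolated. Composition, however, magnifies features of the profile that are almost invisible in one run. We therefore ask: *at how many calibration points must two mechanisms agree for their $N$-fold compositions to be close?*

**Contributions.** We find the exact asymptotic minimax regret of a report with $k$ pairs, both when the points are tailored to the mechanism and when they are standardised (Theorem 1). The transition from useless to accurate reports occurs at $k\asymp\log N$. Below this scale, we determine how many steps a report can certify (Theorem 2). For all $k$ and $N$, we determine the regret up to absolute constants (Theorem 3). We then show that adding one Rényi divergence makes a standardised report accurate for all $N$ at once (Theorem 4). None of these results assumes moment conditions.

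**Related Work.** The $\Delta$-divergence is a form of Le Cam's deficiency (Le Cam, 1964; Torgersen, 1991). Gomez et al. (2025) first used it as the regret of a reporting format, and evaluated it numerically for particular mechanisms.

The guarantee that a *given* report implies under composition was computed by Kairouz et al. (2015) for one pair, by Ghazi and Issa (2023) for one pair with a total variation bound, and by Cadir et al. (2026) for two pairs. The last of these anticipate arbitrarily tight approximations as more pairs are added. We determine how many are needed.

The least private mechanism consistent with a report is the pessimistic "connect-the-dots" estimate of Doroshenko et al. (2022), who proved its optimality for a given grid. Gopi et al. (2021) control the error of uniform grids with about $\sqrt N$ points, and we borrow their use of Hoeffding's inequality for rounding errors. Ghazi et al. (2022) reach running time polylogarithmic in $N$ by discretising again between compositions. Feldman and Shenfeld (2026) exploit the fact that the bias of connect-the-dots is of second order in the grid spacing. These works analyse particular accountants. We know of no earlier lower bound under composition that covers every choice of points, nor of an earlier formula for the minimax regret.

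In coding theory, the same operation is called channel upgrading (Tal and Vardy, 2013). The opposite operation, quantising to $k$ outputs, increases a sample complexity $N$ by a factor of order at most $1+(\log N)/k$, and this is tight (Bhatt et al., 2021; Pensia et al., 2022). One of our hard instances follows their idea of spreading information evenly over many scales. Theorem 2 shows that the loss in the direction relevant to privacy is polynomial rather than logarithmic.

**Notation and Background.** As in Kaissis et al. (2024), we identify a mechanism $\mathcal M$ with a tightly dominating pair $(P,Q)$ whose trade-off function is symmetric. We allow infinite privacy loss, since a report with $\delta>0$ cannot exclude it. Composition $\otimes$ is the product of pairs, which also bounds adaptive composition (Dong et al., 2022). For densities $p,q$, the privacy profile, the Bayes error function and the $\Delta$-divergence are

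$$\delta(\varepsilon)=\int(q-e^\varepsilon p)_+,\qquad R(\pi)=\int\min\{\pi p,(1-\pi)q\},\qquad \Delta(\mathcal M\,\|\,\widetilde{\mathcal M})=\max_\pi\,\big(R(\pi)-\widetilde R(\pi)\big).$$

The divergence lies in $[0,1/2]$, and its symmetrisation $\Delta^{\leftrightarrow}=\|R-\widetilde R\|_\infty$ is a metric. Blackwell dominance $\mathcal M\succeq\widetilde{\mathcal M}$ means $R\le\widetilde R$. Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\lesssim$ and $\asymp$ hide absolute constants. All proofs are in the appendix.

## 2 A Bayesian View of Privacy Reports

Let $E\subset[0,\infty)$ be finite and non-empty. The *report* of $\mathcal M$ on $E$ is the list of pairs $(\varepsilon,\delta(\varepsilon))$ for $\varepsilon\in E$. Reporting a larger $\delta$ never helps, so we consider tight pairs only.

**Definition 1.** The *envelope* $\mathcal M_E$ is the least private mechanism, in the Blackwell order, that satisfies every guarantee in the report.

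Each pair fixes the Bayes error at the two priors $1/(1+e^{\pm\varepsilon})$. The construction of Doroshenko et al. (2022) then reads as follows.

**Lemma 1.** *The Bayes error function of $\mathcal M_E$ is the linear interpolant of $R$ at $0$, $1$ and the priors $1/(1+e^{\pm\varepsilon})$, $\varepsilon\in E$.*

A reader of the report can thus certify $\mathcal M_E^{\otimes N}$ for $N$ runs, and nothing stronger.

**Definition 2.** The *tailored* and *standardised* regrets are

$$\rho(k,N)=\sup_{\mathcal M}\inf_{|E|\le k}\Delta\big(\mathcal M^{\otimes N}\,\|\,\mathcal M_E^{\otimes N}\big),\qquad \bar\rho(k,N)=\inf_{|E|\le k}\sup_{\mathcal M}\Delta\big(\mathcal M^{\otimes N}\,\|\,\mathcal M_E^{\otimes N}\big).$$

In both cases $E$ may depend on $N$. The envelope has the same report as $\mathcal M$ and dominates every mechanism with that report. Hence $\bar\rho(k,N)$ is also the largest distance $\Delta^{\leftrightarrow}$ after $N$ runs between two mechanisms that share $k$ optimally placed calibration points.

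## 3 The Regret of a Report

### 3.1 The Exact Minimax Regret

For $\lambda\ge1$, let

$$\Psi(\lambda)=\max_{s\ge0}\big(\Phi(s\sqrt\lambda)-\Phi(s)\big)=\tfrac12\,\mathsf{TV}\big(\mathcal N(0,1),\mathcal N(0,\lambda)\big).$$

This function increases continuously from $0$ to $1/2$. It is the worst-case regret of running a Gaussian mechanism $\lambda$ times as often as intended.

**Theorem 1.** *Let $h=(\log N)/2k$. As $N\to\infty$, uniformly in $k\ge1$,*

$$\rho(k,N)=\Psi\Big(\frac{\sinh h}{h}\Big)+o(1),\qquad \bar\rho(k,N)=\Psi\Big(\cosh^2\frac h2\Big)+o(1).$$

In particular, both regrets vanish if and only if $k/\log N\to\infty$. They tend to the largest possible value, $1/2$, if and only if $k/\log N\to0$.

Intuitively, privacy losses of any size between $N^{-1/2}$ and $1$ can dominate an $N$-fold composition. A report must cover this range geometrically, so consecutive points differ by a factor of about $e^h$. The envelope moves each loss to the neighbouring points, which inflates its second moment. The key step of the proof is that, for arbitrary mechanisms, such a change to small losses acts like composition with one additional Gaussian mechanism.

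### 3.2 Short Reports

When $k$ is fixed, the regret saturates, and it is more informative to count steps. Let $n_\eta(k,N)$ be the largest $n$ such that every $\mathcal M$ has a set $E$ with $|E|\le k$ and

$$\Delta\big(\mathcal M^{\otimes N}\,\|\,\mathcal M_E^{\otimes n}\big)\le\eta .$$

This is the number of runs that a report can certify to be, up to $\eta$, no worse than $N$ true runs.

**Theorem 2.** *For fixed $k\ge1$ and $0<\eta<1/2$, as $N\to\infty$,*

$$n_\eta(k,N)=\Theta\big(N^{2k/(2k+1)}\big).$$

*This order is attained by the standardised points $N^{-j/(2k+1)}$, $j=1,\dots,k$.*

In the worst case, one pair therefore certifies of order $N^{2/3}$ steps and two pairs certify of order $N^{4/5}$, even under optimal composition.

### 3.3 Finitely Many Compositions

Theorem 1 does not resolve very small regrets or short compositions. The next result covers both.

**Theorem 3.** *For all $k,N\ge1$,*

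$$\rho(k,N)\asymp\min\Big\{1,\frac{\log^2(2N)}{k^2}\Big\},\qquad \bar\rho(k,N)\asymp\min\Big\{1,\frac1k+\frac{\log^2(2N)}{k^2}\Big\}.$$

A small regret $\eta$ thus requires $\Theta(\log(2N)/\sqrt\eta)$ tailored points, or $\Theta(1/\eta+\log(2N)/\sqrt\eta)$ standardised ones. The upper bounds use anti-concentration: losses of a given size matter only if they occur often, and in that case they smooth out their own rounding error.

The upper bounds in Theorems 1 and 3 also hold for compositions $\mathcal M_1\otimes\dots\otimes\mathcal M_N$ of different mechanisms. The tailored points for $\mathcal M_i$ depend only on $\mathcal M_i$, $k$ and $N$.

## 4 Reports for Every Number of Compositions

By Theorem 1, no finite list of calibration points is adequate for all $N$. What the list misses is, essentially, the variance of the losses below its smallest positive point. This can be recovered from the Rényi divergence $\mathsf D_{1/2}(P\,\|\,Q)=-2\log\int\sqrt{pq}$.

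**Theorem 4.** *For every $k$ there is a set $E$ of at most $k$ points with the following property. Let $N$ be arbitrary, and suppose that, for each $i\le N$, the mechanisms $\mathcal M_i$ and $\widetilde{\mathcal M}_i$ have the same report on $E$ and the same $\mathsf D_{1/2}$. Then*

$$\Delta^{\leftrightarrow}\big(\mathcal M_1\otimes\dots\otimes\mathcal M_N\,\|\,\widetilde{\mathcal M}_1\otimes\dots\otimes\widetilde{\mathcal M}_N\big)\lesssim 1/k .$$

*No choice of $E$ improves the order $1/k$, even for $N=1$.*

With this one extra number, a standardised report describes arbitrarily long compositions as accurately as a single run, up to a constant factor.

## 5 Examples

**A Single Calibration Point.** Let $\mathcal M$ run $N^{-1/3}$-DP randomised response with probability $N^{-1/3}$, and otherwise output nothing. Its $N$-fold composition converges to the Gaussian mechanism with unit sensitivity and unit noise. Yet every valid pair for $\mathcal M$ has $\varepsilon^2+\delta\gtrsim N^{-2/3}$. Whichever pair is published, the guarantee it implies is vacuous after many more than $N^{2/3}$ runs.

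**Limiting Regrets.** The maximum defining $\Psi(\lambda)$ is attained at $s^2=\log\lambda/(\lambda-1)$. The limits in Theorem 1 are therefore easy to evaluate.

| $h=(\log N)/2k$ | 1 | 2 | 4 |
|---|---|---|---|
| Tailored | 0.020 | 0.07 | 0.22 |
| Standardised | 0.029 | 0.10 | 0.28 |

For small $h$, the two inflation factors are about $1+h^2/6$ and $1+h^2/4$. At a small fixed regret and large $N$, standardisation therefore costs about $\sqrt{3/2}$ times as many points.

## 6 Discussion and Conclusion

The number of calibration points needed to describe a mechanism grows logarithmically with the number of times it will be run. A bounded number of points can forfeit a polynomial factor in the number of certified steps. For small $\varepsilon$, points should be spaced geometrically. If the number of runs is unknown, the report should also include $\mathsf D_{1/2}$.

These are worst-case statements, and a mechanism from a known parametric family is of course described by its parameters. Moreover, a regret $\eta$ bounds the error in $\delta(\varepsilon)$ additively, by $\eta(1+e^\varepsilon)$. We do not claim relative accuracy for very small $\delta$, although the envelope remains a valid guarantee there.

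# Appendix

## A Extended Background

### A.1 Mechanisms as Measures

Write $[x]$ for the unit point mass at $x$, and $\|\nu\|$ for the total mass of $\nu$. To a mechanism we associate the image $\nu$ of the measure $\sqrt{pq}$ under $\log(q/p)$. Let $K(t)=e^{-|t|/2}$. Then $\int K=4$, and the Fourier transform of $K$ is $1/z$, where $z=\xi^2+1/4$. The identity $\min\{a,b\}=\sqrt{ab}\,K(\log(a/b))$ gives

$$R\Big(\frac{e^t}{1+e^t}\Big)=\frac{(K*\nu)(t)}{2\cosh(t/2)},\qquad \delta(\varepsilon)=1-e^{\varepsilon/2}(K*\nu)(\varepsilon).\tag{1}$$

Symmetry of the trade-off function means that $\nu$ is even, and $\int\cosh(x/2)\,d\nu\le1$ always holds. Conversely, any measure with these two properties is a mechanism: take $P=e^{-x/2}\nu$ and $Q=e^{x/2}\nu$, with the missing mass at $-\infty$ and $+\infty$ respectively.

Composition is convolution, and so it preserves dominance. We write $\nu_{1:N}=\nu_1*\dots*\nu_N$ and use the distance

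$$d(\nu,\nu')=\|K*(\nu-\nu')\|_\infty .$$

By (1), $\Delta^{\leftrightarrow}\le d/2$. Convolving both arguments with a mechanism does not increase $d$.

Put $B=\|\nu\|=e^{-\mathsf D_{1/2}/2}$ and $H=1-B$. We use the standard relations

$$\max_\pi R=R(\tfrac12)=\frac{1-\mathsf{TV}}2\le\frac B2,\qquad \max_\pi\big(\min\{\pi,1-\pi\}-R\big)=\frac{\mathsf{TV}}2,\qquad \mathsf{TV}\le\sqrt{1-B^2}.\tag{2}$$

Since $\int(\cosh(x/2)-1)\,d\nu\le H$, we have, for $0<b\le1$,

$$\int x^2\,d\nu\le8H,\qquad \int_{|x|\ge b}e^{|x|/2}\,d\nu\le18H/b^2.\tag{3}$$

For an even measure $\sigma$ on $[-1,1]$ with $\|\sigma\|\le1/2$, define the mechanism

$$\nu_\sigma=\sigma+\Big(1-\int\cosh(x/2)\,d\sigma\Big)[0].$$

It satisfies $H\le\frac17\int x^2d\sigma$. All our hard instances have this form, and are thus pure $1$-DP.

**Gaussian Mechanisms.** The pair $(\mathcal N(0,1),\mathcal N(\sqrt v,1))$ corresponds to $\gamma_v=e^{-v/8}\mathcal N(0,v)$, whose Fourier transform is $e^{-vz/2}$. For $v\le v'$, it follows that $K*(\gamma_v-\gamma_{v'})=\frac12\int_v^{v'}\gamma_r\,dr$, where $\gamma_r$ is read as a density. This function is largest at $0$, so

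$$\Delta(\gamma_v\,\|\,\gamma_{v'})=\tfrac12d(\gamma_v,\gamma_{v'})=\Phi(\sqrt{v'}/2)-\Phi(\sqrt v/2).\tag{4}$$

**Telescoping.** Suppose that $g_i=K*(\nu_i-\nu_i')\ge0$ for all $i$, which implies $\|\nu_i'\|\le\|\nu_i\|$. For a list of mechanisms, write $\mathbf H=\sum_iH_i$. Then

$$K*(\nu_{1:N}-\nu'_{1:N})=\sum_i g_i*\theta_i,\qquad \theta_i=\nu'_{1:i-1}*\nu_{i+1:N},\qquad \|\theta_i\|\le e^{1-\mathbf H}.\tag{5}$$

Since $\mathbf He^{1-\mathbf H}\le1$, the bounds $g_i\le c_1H_i+c_2$ imply $d(\nu_{1:N},\nu'_{1:N})\le c_1+Nc_2$.

**Anti-Concentration.** For independent symmetric random variables $X_i$ and any interval $I$ of length $r$,

$$\Pr\Big(\sum_iX_i\in I\Big)\lesssim r\Big(\sum_i\mathbb E\min\{X_i^2,r^2\}\Big)^{-1/2}.\tag{6}$$

Esseen (1968) proves this for arbitrary independent variables, with $X_i-X_i'$ in place of $X_i$ on the right, where $X_i'$ is an independent copy. Our version follows because, by symmetry, $|X_i-X_i'|\ge|X_i|$ with probability at least $1/2$ given $X_i$. We apply (6) to mechanisms after normalising them, which only increases the truncated moments.

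### A.2 Envelopes and Proof of Lemma 1

The points $\pm E$ cut the line into open *cells*. *Sweeping* replaces a unit mass at a point $x$ of the cell $(\alpha,\beta)$ by

$$S_x=\frac{\sinh\frac{\beta-x}2\,[\alpha]+\sinh\frac{x-\alpha}2\,[\beta]}{\sinh\frac{\beta-\alpha}2}.$$

For unbounded cells we take limits, so that $S_x=e^{-(x-\alpha)/2}[\alpha]$ if $\beta=\infty$. Mass on $\pm E$ stays in place. Sweeping preserves the integrals of $e^{\pm x/2}$ in bounded cells and does not increase them in unbounded ones. Sweeping any symmetric family of cells therefore yields a mechanism.

Direct computation shows that $\Gamma(t,x)=\big(K*([x]-S_x)\big)(t)$ vanishes for $t$ outside the cell. Inside it,

$$\Gamma(t,x)=\frac{2\sinh\frac{\min(t,x)-\alpha}2\,\sinh\frac{\beta-\max(t,x)}2}{\sinh\frac{\beta-\alpha}2},\qquad 0\le\Gamma\le\tanh\frac{\beta-\alpha}4\le w(x):=\min\{1,\beta-\alpha\}.\tag{7}$$

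Let $\nu^E$ be the result of sweeping all cells. Then $K*\nu^E$ equals $K*\nu$ on $\pm E$, and on each cell it is a combination of $e^{t/2}$ and $e^{-t/2}$. By (1), the Bayes error function of $\nu^E$ is the interpolant in Lemma 1. Any mechanism satisfying the report has a concave Bayes error function that is at least as large at the nodes, and hence everywhere. Thus $\nu^E$ is the envelope. ∎

Adding points to $E$ makes the envelope more private, so we may add points freely in lower bounds.

We measure the mass lost in sweeping by $\ell(x)=8(1-\|S_x\|)$, with $\ell=0$ on $\pm E$. In a bounded cell, $\|S_x\|=\cosh\frac{2x-\alpha-\beta}4\big/\cosh\frac{\beta-\alpha}4$. Integrating the inequalities $\tanh y\le y\le\sinh y$ gives

$$\frac{(x-\alpha)(\beta-x)}{\cosh((\beta-\alpha)/4)}\le\ell(x)\le(x-\alpha)(\beta-x).\tag{8}$$

In every cell, $\ell\le8w^2$. Finally, if $0<\alpha$ and $\beta=\alpha e^\tau$, elementary calculus gives

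$$\max_{\alpha<x<\beta}\frac{(x-\alpha)(\beta-x)}{x^2}=\sinh^2\frac\tau2,\qquad \int_\alpha^\beta\frac{(x-\alpha)(\beta-x)}{x^3}\,dx=\sinh\tau-\tau.\tag{9}$$

## B Proofs

### B.1 Small, Large and Intermediate Losses

The following three lemmas hold uniformly in $N$.

**Lemma B.1 (Small losses).** *Let $b\le1$, and let $\nu_i,\nu_i'$ be mechanisms such that $g_i=K*(\nu_i-\nu_i')$ is non-negative and vanishes outside $[-b,b]$. With $v=8\sum_i(\|\nu_i\|-\|\nu_i'\|)$,*

$$d(\nu'_{1:N},\,\gamma_v*\nu_{1:N})\lesssim\sqrt b.$$

*Proof.* Put $v_i=8(\|\nu_i\|-\|\nu'_i\|)=2\int g_i$, so that $H_i'=H_i+v_i/8$. Since $g_i$ is $1$-Lipschitz and vanishes at $\pm b$, we have $v_i\le2b^2$.

Let $\varphi_i$ and $\varphi_i'=\varphi_i-z\hat g_i$ be the Fourier transforms of $\nu_i$ and $\nu_i'$, both of which are real. With $y_i=zv_i/2$,

$$\varphi_i'-\varphi_ie^{-y_i}=(y_i-z\hat g_i)-\varphi_i(e^{-y_i}-1+y_i)-(1-\varphi_i)y_i.$$

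The first term equals $z\int g_i(x)(1-\cos\xi x)\,dx\le z^2b^2v_i/4$. The second has modulus at most $y_i^2/2\le z^2b^2v_i/4$. By (3), $0\le1-\varphi_i\le H_i+4\xi^2H_i=4zH_i$, so the third has modulus at most $4z^2b^2H_i$. Hence

$$|\varphi_i'-\varphi_ie^{-y_i}|\le4z^2b^2H_i'.$$

Both $|\varphi_i'|$ and $|\varphi_ie^{-y_i}|$ are at most $e^{-H_i'}$. By telescoping, their products over $i$ differ by at most $4z^2b^2\mathbf H'e^{1-\mathbf H'}\le4z^2b^2$. They also differ by at most $2$. Fourier inversion now bounds $d$ by $\int\min\{4zb^2,2/z\}\,d\xi\lesssim\sqrt b$. ∎

We apply this lemma to the *collapse* $\nu^\circ$ of a mechanism $\nu$, which replaces each unit mass at $x\in[-b,b]$ by $\cosh(x/2)[0]$. The collapse is a mechanism. Since $\nu$ is even,

$$\big(K*(\nu^\circ-\nu)\big)(t)=\int_{[-b,b]}\sinh\frac{(|x|-|t|)_+}2\,d\nu(x),$$

which is non-negative and vanishes outside $[-b,b]$. Therefore

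$$d(\nu_{1:N},\gamma_V*\nu^\circ_{1:N})\lesssim\sqrt b,\qquad V=8\sum_i(\|\nu_i^\circ\|-\|\nu_i\|)\ge\sum_i\int_{[-b,b]}x^2d\nu_i.\tag{10}$$

Next, let $T_n=\{4\log(n/j):1\le j\le n\}$.

**Lemma B.2 (Large losses).** *Suppose that $E$ contains $b\in(0,1]$ and $T_n\cap[b,\infty)$. Then $w(x)\le5e^{|x|/4}/n$ for $|x|>b$. Sweeping the cells in $\{|x|>b\}$ moves any composition by $d\lesssim1/(nb^2)$, and $\int_{|x|>b}\ell\,d\nu\lesssim H/(nb)^2$.*

*Proof.* Each cell $(\alpha,\beta)$ in $(b,\infty)$ has $e^{-\alpha/4}-e^{-\beta/4}\le1/n$. Moreover, $1-e^{-w/4}\ge w/5$ for $w\le1$. This proves the first claim. The others follow from (3), (5), (7) and $\ell\le8w^2$. ∎

For $0<s\le1/2$ and $0<b\le s^2$, choose a set $E(s,b)\subset[b,\infty)$ that contains $b$, $1$ and $T_{\lceil s^{-2}\rceil}\cap[1,\infty)$, and whose cells in $[b,1]$ satisfy

$$\beta-\alpha\le s\min\{\alpha,s\}.$$

Geometric spacing up to $s$, followed by uniform spacing, achieves this with $O(s^{-2}+s^{-1}\log(1/b))$ points.

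**Lemma B.3 (A standardised grid).** *For $E=E(s,b)$, sweeping the cells in $\{|x|>b\}$ moves any composition by $d\lesssim s^2$.*

*Proof.* Lemma B.2 handles $|x|>1$, so consider sweeping only $b<|x|<1$. Disintegrate the product of the $\nu_i$ into magnitudes $x_i\ge0$ and independent uniform signs. Put $y_i=\min\{x_i,s\}$ and $\omega=s\|y\|_2$. We may assume $\omega>0$.

Fix the magnitudes and signs, and let $X=\sum_i\pm x_i$. Sweeping replaces $[X]$ by $[X]*\kappa$, where $\kappa$ is the convolution of the individual displacement measures and $\int e^{\pm W/2}d\kappa(W)=1$. Under the probability measure $e^{W/2}\kappa$, the variable $W$ is a sum of independent terms with ranges of length at most $sy_i$, and $\mathbb Ee^{-W}=1$. Hoeffding's lemma gives $\mathbb EW\le\omega^2/8$. For $\zeta\ge0$, Hoeffding's inequality then gives

$$0\le K(\zeta)-(K*\kappa)(\zeta)=e^{-\zeta/2}\,\mathbb E(1-e^{\zeta-W})_+\le\mathbb E(W-\zeta)_+\le\frac{\omega^2}8+\omega e^{-2\zeta^2/\omega^2}.$$

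By reflection, the same final bound holds for $\zeta<0$.

Set $\zeta=t-X$ and average over the signs. By (6) with $r=s$, an interval of length $\omega$ contains $X$ with probability $\lesssim(\omega+s)/\|y\|_2$. Summing over consecutive such intervals bounds the average by a constant times

$$\omega^2+\frac{\omega(\omega+s)}{\|y\|_2}\lesssim s^2(1+\|y\|_2^2).$$

Finally, integrate over the magnitudes. Their total mass is at most $1$, and by (3) the integral of $\|y\|_2^2$ is at most $8\mathbf He^{1-\mathbf H}\le8$. ∎

### B.2 Proof of Theorem 1

It suffices to treat sequences with $N\to\infty$ and $h\to h_0\in[0,\infty]$. The cases $h_0=0$ and $h_0=\infty$ follow from the others, because the regrets decrease in $k$ and lie in $[0,1/2]$. Assume therefore that $0<h_0<\infty$.

**Upper bounds.** Put

$$a=\frac1{k\sqrt N},\qquad b=k^{-1/8},\qquad n=\lceil\sqrt k\rceil,\qquad \tau=\frac{\log(b/a)}{k-n-3}\to h_0.$$

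For an offset $u\in[0,1)$, let $E$ consist of $a$, $b$, the set $T_n\cap[b,\infty)$, and the points $e^{(j+u)\tau}$, $j\in\mathbb Z$, that lie in $[a,b]$. Then $|E|\le k$.

For $|x|<a$ we have $\ell(x)\le a^2$. For $a<|x|<b$, the cell of $|x|$ lies within a cell of the full geometric progression. By (8) and (9), $\ell(x)/x^2$ is then at most $\sinh^2(\tau/2)$ for every offset, and at most $\sinh(\tau)/\tau-1$ on average over a uniform offset. Hence

$$\int_{[-b,b]}\ell\,d\nu_i\le a^2+(\lambda-1)\int_{[-b,b]}x^2d\nu_i$$

holds with $\lambda=\cosh^2(\tau/2)$ for $u=0$, and with $\lambda=\sinh(\tau)/\tau$ for some offset depending on $\nu_i$.

Let $D$ be the sum of the left-hand sides over $i$. With $V$ as in (10), we get $D\le(\lambda-1)V+k^{-2}$. Let $\nu_i'$ be $\nu_i$ with the cells in $[-b,b]$ swept. By (10) and Lemma B.1, the compositions $\nu_{1:N}$ and $\nu'_{1:N}$ are within $O(\sqrt b)$ of $\gamma_V*\nu^\circ_{1:N}$ and $\gamma_{V+D}*\nu^\circ_{1:N}$ respectively. Sweeping the remaining cells costs $O(k^{-1/4})$ by Lemma B.2. By (4), the regret is at most

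$$\Phi\big(\tfrac12\sqrt{\lambda V+k^{-2}}\big)-\Phi\big(\tfrac12\sqrt V\big)+o(1)\le\Psi(\lambda)+o(1),$$

uniformly over the mechanisms.

**Lower bounds.** Fix $v>0$, and now put

$$a=2\sqrt{v/N},\qquad b=1/k,\qquad L=\log(b/a),\qquad \tau=L/(k+1)\to h_0.$$

Given any $E$ with $|E|\le k$, add $a$ and $b$ to it. Then $[a,b]$ is cut into at most $k+1$ cells, whose logarithmic lengths $\tau_j$ sum to $L$.

Let $\sigma$ be an even measure on $\{a\le|x|\le b\}$ with $\int x^2d\sigma=v/N$, so that $\|\sigma\|\le1/4$. The collapse of $\nu=\nu_\sigma$ is $[0]$. By Lemma B.1, the $N$-fold compositions of $\nu$ and $\nu^E$ are within $O(\sqrt b)$ of $\gamma_V$ and $\gamma_{V+D}$, where $V\to v$ and $D\ge N\int\ell\,d\sigma$.

For the tailored regret, take $d\sigma=v\,dx/(2NL|x|^3)$, which does not depend on $E$. By (8), (9) and Jensen's inequality,

$$D\ge(1-o(1))\frac vL\sum_j(\sinh\tau_j-\tau_j)\ge(1-o(1))\,v\Big(\frac{\sinh\tau}\tau-1\Big).$$

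For the standardised regret, choose a cell with $\tau_j\ge\tau$. Put $\sigma$ on the maximiser in (9) and its mirror image. Then $D\ge(1-o(1))\,v\sinh^2(\tau/2)$.

By (4), the limit inferior of each regret is at least $\Phi(\sqrt{\lambda_0v}/2)-\Phi(\sqrt v/2)$, with $\lambda_0=\sinh(h_0)/h_0$ and $\lambda_0=\cosh^2(h_0/2)$ respectively. Maximising over $v$ gives $\Psi(\lambda_0)$. ∎

### B.3 Proof of Theorem 2

Let $r=N^{1/(2k+1)}\ge4$ and $x_j=r^{j-k-1}$ for $1\le j\le k+1$. Thus $x_1^2=r/N$ and $x_k=1/r$. Write $H_E=1-\|\nu^E\|=H+\frac18\int\ell\,d\nu$. We show that $n_\eta(k,N)$ has order $N/r$.

**Lower bound.** Take $E=\{x_1,\dots,x_k\}$. In the central cell, $\ell\le r/N$. In the other bounded cells, $\ell\le rx^2$. In the unbounded cells, $\ell\le4|x|\le4rx^2$. By (3), $H_E\le5r(H+1/N)$.

If $NH\ge\log(1/\eta)$, then (2) bounds the divergence by $e^{-NH}/2\le\eta$ for every $n$. Otherwise, (2) bounds it by half the total variation of $\mathcal M_E^{\otimes n}$, which is at most $\sqrt{nH_E}$. This is at most $\eta$ whenever

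$$n\le\frac{\eta^2}{5(1+\log(1/\eta))}\cdot\frac Nr.$$

**Upper bound.** Choose $c>0$ with $(1-\sqrt{ck})/2>\eta$, and take $\nu=\nu_\sigma$ with

$$\sigma=\sum_{j=1}^k\frac{c}{2Nx_j^2}\big([x_j]+[-x_j]\big).$$

Then $\|\sigma\|\le ck/r\le1/4$, so $\nu(\{0\})\ge1/2$. Also $2NH\le ck$. By (2), the Bayes error of $\mathcal M^{\otimes N}$ at $\pi=1/2$ is at least $(1-\sqrt{ck})/2$.

Any set $E$ of at most $k$ points misses one of the $k+1$ disjoint intervals $[0,x_1/2)$ and $[x_j/2,x_{j+1}/2)$, $1\le j\le k$. Add the positive endpoints of a missed interval to $E$. By (8), either $\ell(0)\gtrsim x_1^2$ or $\ell(x_j)\gtrsim rx_j^2$ for some $j\le k$. In both cases $H_E\gtrsim cr/N$.

The Bayes error of $\mathcal M_E^{\otimes n}$ at $1/2$ is at most $e^{-nH_E}/2$. The divergence therefore exceeds $\eta$ once $n\ge C_{k,\eta}N/r$. ∎

### B.4 Proof of Theorem 3

**Tailored upper bound.** Let $J=\lceil\log_2N\rceil$, $r_j=2^{-j}$ and $n\ge1$. Divide $[0,\infty)$ into the bottom band $[0,r_J]$, the middle bands $(r_j,2r_j]$ for $1\le j\le J$, and the top band $(1,\infty)$. The set $E_i$ contains the band endpoints and two further families of points.

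- The first family cuts each bounded band into $n$ equal parts. In the top band, it consists of the points of $T_n$.
- The second family consists of quantiles of $\nu_i$, chosen so that each open cell carries at most $1/n$ of its band's mass. In the top band, mass is weighted by $e^{x/2}$.

This uses $O(n\log 2N)$ points, so it suffices to prove $d\lesssim n^{-2}$.

Put $m_{ij}=\nu_i(r_j<|x|\le2r_j)$. By (7), (3) and Lemma B.2, the function $g_i=K*(\nu_i-\nu_i^{E_i})$ is

- at most $1/(Nn^2)$ on the bottom band,
- $O(H_i/n^2)$ on the top band,
- at most $r_jm_{ij}/n^2$ on the $j$th middle band,

and the same bounds hold on the mirror images. The bottom and top bands thus contribute $O(n^{-2})$ to (5).

For the middle bands, put $V_j=\sum_i\sum_{l=j}^Jr_l^2m_{il}$ and $V_{J+1}=0$. By (3), $V_1\le8\mathbf H$. Each mechanism contributes at most $r_j^2$ to $V_j$. Sweeping keeps at least half the mass of a middle band, and keeps it within the closure of that band. Hence (6) gives, for every interval $I$ of length $r_j$,

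$$\theta_i(I)\lesssim e^{-\mathbf H}\min\Big\{1,\frac{r_j}{\sqrt{(V_j-r_j^2)_+}}\Big\}\lesssim\frac{e^{-\mathbf H}r_j}{\sqrt{V_j}}.$$

The middle bands therefore contribute to (5) at most a constant times

$$\frac{e^{-\mathbf H}}{n^2}\sum_{j:V_j>0}\frac{V_j-V_{j+1}}{\sqrt{V_j}}\le\frac{2e^{-\mathbf H}\sqrt{V_1}}{n^2}\lesssim\frac1{n^2}.$$

**Standardised upper bound.** Use $E(s,s^2/N)$, which has $O(s^{-2}+s^{-1}\log 2N)$ points. The outer cells cost $O(s^2)$ by Lemma B.3. The central cell has width $2s^2/N$, so it costs at most $2s^2$ by (5) and (7). Take $s=C(k^{-1/2}+k^{-1}\log2N)$ with a large constant $C$. If this exceeds $1/2$, the claimed bound is trivial.

**Tailored lower bound.** Let $a=1/(2\sqrt N)$ and $L=\log(1/a)\asymp\log2N$. Take $\nu=\nu_\sigma$ with $d\sigma=dx/(16NL|x|^3)$ on $a\le|x|\le1$. Then $\|\sigma\|\le1/(4L)<1/2$ and $H\le1/(56N)$, so $B^{3N}\ge1/2$.

Given $E$, add $a$ and $1$ to it, and put $B_E=\|\nu^E\|$. With $\tau_j$ as in Section B.2, equations (8) and (9) give

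$$B-B_E\gtrsim\frac1{NL}\sum_j\tau_j^3\ge\frac{L^2}{N(k+1)^2}.$$

To convert this into a divergence, integrate (5) against $\psi(t)=\cosh^{-2}(t/2)$. By (1), the integral of the left-hand side is $\lesssim\Delta(\mathcal M^{\otimes N}\|\mathcal M_E^{\otimes N})$.

On the right-hand side, $g=K*(\nu-\nu^E)$ is supported in $[-1,1]$ and has integral $4(B-B_E)$. For $|x|\le1$, we have $\psi(t+x)\ge\psi(t)/e$. Hölder's inequality and $\int\cosh(t/2)\,d\theta_i\le1$ give $\int\psi\,d\theta_i\ge\|\theta_i\|^3$. Consequently,

$$\Delta\big(\mathcal M^{\otimes N}\|\mathcal M_E^{\otimes N}\big)\gtrsim(B-B_E)\sum_{i=1}^NB_E^{3(i-1)}B^{3(N-i)}\ge\frac{B^{3N}-B_E^{3N}}3\ge\frac{1-e^{-3N(B-B_E)}}6 .$$

The last expression is $\gtrsim\min\{1,L^2/k^2\}$.

**Standardised lower bound.** Since $\bar\rho\ge\rho$, it remains to show $\bar\rho\gtrsim1/k$. Any $E$ with $|E|\le k$ misses an open interval of length $w=1/(k+1)$ in $[0,1]$. Add its endpoints and $0$ to $E$, and let $x$ be its midpoint. Take $\nu_\sigma$ with $\sigma=([x]+[-x])/(8N)$.

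In (5), we then have $g_i(x)=\tanh(w/4)/(8N)$ and $\theta_i(\{0\})\ge(1-\frac1{2N})^{N-1}\ge1/2$. The sum in (5) is thus $\gtrsim w$ at $t=x$, and (1) gives the claim. ∎

### B.5 Proof of Theorem 4

**Upper bound.** We may assume that $k$ is large. Let $s=Ck^{-1/2}$, $b=s^4$ and $E=E(s,b)$. For a suitable constant $C$, this set has at most $k$ points.

Let $\nu_i'$ and $\tilde\nu_i'$ be obtained from $\nu_i$ and $\tilde\nu_i$ by sweeping the cells in $\{|x|>b\}$. Sweeping the remaining cell $(-b,b)$ takes both to the same envelope and does not change their collapses. They therefore have a common collapse $\nu_i^\circ$.

By Lemma B.3 and (10), the compositions $\nu_{1:N}$ and $\tilde\nu_{1:N}$ are within $O(s^2)$ of $\gamma_V*\nu^\circ_{1:N}$ and $\gamma_{\tilde V}*\nu^\circ_{1:N}$ respectively. Here $V=8\sum_i(\|\nu_i^\circ\|-\|\nu_i'\|)$, and $\tilde V$ is defined likewise. By symmetry, assume that $v=\tilde V-V\ge0$, and put $\theta=\nu_{1:N}$. Then

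$$d(\nu_{1:N},\tilde\nu_{1:N})\le d(\theta,\theta*\gamma_v)+O(s^2).\tag{11}$$

We first bound $v$. Equality of the Rényi divergences gives $\|\nu_i'\|\le\|\nu_i\|=\|\tilde\nu_i\|$, so

$$v=8\sum_i(\|\nu_i'\|-\|\tilde\nu_i'\|)\le\sum_i\int_{|x|>b}\ell\,d\tilde\nu_i.$$

By Lemma B.2, the region $|x|>1$ contributes $O(s^4\mathbf H)$. Now let $(\alpha,\beta)$ be a cell in $[b,1]$, and let $\beta^+\le\infty$ be the right endpoint of the next cell. By (8), $\ell(x)\lesssim(\beta-\alpha)^2S_x(\{\beta\})$ on this cell. Since $\tilde\nu_i^E=\nu_i^E$,

$$\int_{(\alpha,\beta)}\ell\,d\tilde\nu_i\lesssim(\beta-\alpha)^2\nu_i^E(\{\beta\})\le(\beta-\alpha)^2\nu_i\big((\alpha,\beta^+)\big)\le s^2\int_{(\alpha,\beta^+)}\min\{x^2,s^2\}\,d\nu_i.$$

Each point lies in at most two of the intervals $(\alpha,\beta^+)$. Summing over cells and mechanisms gives $v\le v_1+v_2$, where

$$v_1=C's^2Y,\qquad v_2=C's^4\mathbf H,\qquad Y=\sum_i\int\min\{x^2,s^2\}\,d\nu_i\le8\mathbf H.$$

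Put $F(u)=d(\theta,\theta*\gamma_u)$. This function is subadditive, by the triangle inequality and contraction under convolution. The identity $K*(\theta-\theta*\gamma_u)=\frac12\int_0^u\theta*\gamma_r\,dr$ shows that it is also increasing, and that

$$F(u)\lesssim\sqrt u\,\sup_{|I|=\sqrt u}\theta(I).$$

Since $\|\theta\|\le e^{-\mathbf H}$, we obtain $F(v_2)\lesssim s^2\sqrt{\mathbf H}\,e^{-\mathbf H}\lesssim s^2$. If $Y=0$, then $F(v_1)=0$. Otherwise, (6) with $r=s$ gives

$$F(v_1)\lesssim e^{-\mathbf H}\sqrt{v_1}\,\frac{\sqrt{v_1}+s}{\sqrt Y}\lesssim s^2e^{-\mathbf H}(1+\sqrt Y)\lesssim s^2.$$

Thus $F(v)\lesssim s^2$, and (11) gives $\Delta^{\leftrightarrow}\lesssim1/k$.

**Lower bound.** Given $E$, choose an open interval $(\alpha,\alpha+w)\subset[0,1]$ that it misses, with $w=1/(k+1)$, and add its endpoints to $E$. Let $x=\alpha+w/4$ and $y=\alpha+3w/4$. Let $\sigma$ be $([x]+S_y)/8$ plus its mirror image, and define $\tilde\sigma$ in the same way from $([y]+S_x)/8$.

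The mechanisms $\nu_\sigma$ and $\nu_{\tilde\sigma}$ have the same envelope, and hence the same report. They have the same $\mathsf D_{1/2}$, because $\|S_x\|=\|S_y\|$. However, (7) gives

$$\big(K*(\nu_\sigma-\nu_{\tilde\sigma})\big)(x)=\frac{\Gamma(x,x)-\Gamma(x,y)}8=\frac{\sinh\frac w8\,\big(\sinh\frac{3w}8-\sinh\frac w8\big)}{4\sinh\frac w2}\gtrsim w.$$

By (1), their distance $\Delta^{\leftrightarrow}$ is $\gtrsim1/k$. ∎
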